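# How Much Inertia Does a Nonquadratic Term Tolerate in the Partially Inertial Customized Douglas–Rachford Splitting Method?

Claude

*Autonomous unpublished manuscript*

**Abstract**
The partially inertial customized Douglas–Rachford splitting method of Qu, He and Han extrapolates the primal variable of a quadratic term. We ask how much inertia it tolerates when this term is only convex with an $L$-Lipschitz gradient. Let $\beta$ be the step size and $\gamma\in(0,2)$ the relaxation factor. Let $\kappa$ bound $\beta L$, and let $\sigma<2$ bound $\beta$ times the norm of the constraint matrix. An inertial parameter is called safe if the residual tends to zero on every such problem with a KKT point. For quadratic terms, the threshold below which inertia is safe has a positive lower bound depending only on $\gamma$. For general terms we find three regimes. If $\gamma<2(2-\sigma)/(2+\sigma)$, the threshold has exact order $\kappa^{-1}$ as $\kappa\to\infty$. If $\gamma\ge 2/(2-\sigma)$ and $\gamma>2/(1+\sigma^2)$, it has exact order $\kappa^{-3/2}$. If $\sigma>1$ and $\gamma>2/(1+\sigma^2)$, it is zero for every $\kappa>0$. In the positive results the iterates also converge when $\gamma\ge2/(2-\sigma)$. The three regions do not exhaust the parameter range.

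**Keywords** Douglas–Rachford splitting method · Partial inertia · Adaptive step length · Structured optimization · Nonconvergence

## 1 Introduction

This paper deals with the separable convex program

$$\min_{x,y}\ \{f(x)+g(y)\mid Ax+By=b,\ x\in\mathcal X,\ y\in\mathcal Y\},\tag{1.1}$$

where $f:\mathbb R^{n_1}\to\mathbb R$ is convex with an $L$-Lipschitz gradient, $g:\mathbb R^{n_2}\to\mathbb R$ is convex, and $\mathcal X,\mathcal Y$ are nonempty closed convex sets with cheap projections. We write $M=[A\ \ B]$ and always assume that (1.1) has a KKT point. Least squares is the most familiar choice of $f$, but other losses lead to the same model.

- *Robust image restoration.* With outliers in the data, $f$ is a Huber loss of the blurring residual. The constraint makes $y$ the discrete gradient of $x$, the term $g$ is a multiple of the $\ell_1$-norm, and $\mathcal X$ is a box.
- *Constrained sparse classification.* Here $f$ is the logistic loss, the constraint is $x=y$, the term $g$ is a multiple of the $\ell_1$-norm, and $\mathcal X$ is a ball or an orthant.

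Han et al. [9] adapted Douglas–Rachford splitting [11] to (1.1) so that the two proximal steps and the two projections are computed separately. Their method uses an adaptive step length and allows general convex $f$. Qu, He and Han [15] added inertia to $x$ and to the multiplier, and called the result ICDRSM. They assume that $f$ is quadratic and leave nonquadratic objectives for future work.

The assumption enters in one place. The method without inertia is Fejér monotone in a variable whose first block is $x+\beta\nabla f(x)$, whereas ICDRSM extrapolates $x$. The two extrapolations agree when $\nabla f$ is affine. Inertial analyses of the proximal point method [2], of Douglas–Rachford splitting [3, 6], of projective splitting [4], and of more general fixed-point schemes [12, 13] extrapolate the Fejér monotone variable itself. They therefore do not cover ICDRSM with nonquadratic $f$. Since the algorithm can be run unchanged on such problems, it is natural to ask *how much inertia survives when the quadratic assumption is dropped*.

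Let $\tau^*(\gamma,\sigma,\kappa)$ be the threshold below which every inertial parameter drives the residual to zero on all problems with $\beta\|M\|\le\sigma$ and $\beta L\le\kappa$ (Definition 1). For $\gamma\in(0,2)$ and $\sigma\in[0,2)$ we prove the following.

| Parameters | $\tau^*(\gamma,\sigma,\kappa)$ |
|---|---|
| $\gamma<\frac{2(2-\sigma)}{2+\sigma}$ | of exact order $\kappa^{-1}$ as $\kappa\to\infty$ |
| $\gamma\ge\frac2{2-\sigma}$ and $\gamma>\frac2{1+\sigma^2}$ | of exact order $\kappa^{-3/2}$ as $\kappa\to\infty$ |
| $\sigma>1$ and $\gamma>\frac2{1+\sigma^2}$ | zero for every $\kappa>0$ |

For $\gamma=1.6$, the three rows apply to $\sigma<2/9$, to $1/2<\sigma\le3/4$, and to $1<\sigma<2$. The step-size rule of [15] permits every $\sigma<\sqrt2$, so all three regimes occur within it. In the last one, arbitrarily small inertia and arbitrarily small curvature can prevent convergence. Yet the same parameters work for every quadratic $f$, and removing the inertia restores convergence for every convex $f$. The first row includes classical Douglas–Rachford splitting with an extrapolated primal iterate (Remark 3).

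The closest negative results that we know concern the heavy-ball method. Lessard et al. [10] and Goujaud et al. [8] construct smooth convex functions on which it cycles with parameters that work for quadratics. From [8] we borrow the idea of prescribing a rotating orbit and fitting a convex function to it. Spirals and rotations are also known tests for inertial fixed-point iterations [7, 14]. Our examples with $M\neq0$ add a second mechanism: the adaptive step length sustains a zigzag, reminiscent of steepest descent [1], and the nonquadratic term uses the zigzag to feed a slow rotation.

Section 2 collects preliminary facts. Section 3 states the algorithm and proves the convergence results. Section 4 constructs the matching examples, and Section 5 concludes.

## 2 Preliminaries

Norms are Euclidean, and $\|a\|_H^2=\langle Ha,a\rangle$ for positive definite $H$. We write $P_\Omega$ for the projection onto $\Omega$, $\mathcal N_\Omega$ for its normal cone, and $\Delta a^k=a^k-a^{k-1}$. The map $\operatorname{prox}_\phi=(I+\partial\phi)^{-1}$ is nonexpansive for convex $\phi$. We use the identity

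$$\|(1+\tau)a-\tau a'\|^2=(1+\tau)\|a\|^2-\tau\|a'\|^2+\tau(1+\tau)\|a-a'\|^2.\tag{2.1}$$

**Lemma 1** ([5, Theorem 18.15]) *If $\phi$ is convex with a $\kappa$-Lipschitz gradient, then*

$$\|\nabla\phi(x)-\nabla\phi(x')\|^2\le\kappa\langle\nabla\phi(x)-\nabla\phi(x'),x-x'\rangle\quad\text{for all }x,x'.$$

The next lemma is a version of the usual Lyapunov argument for inertial methods; see [2, 12].

**Lemma 2** *Let $Z\subset\mathbb R^n$ be nonempty, $\tau,\eta\in(0,1)$, $\nu>0$ and $c<\nu(1-\eta)^2$. Let $\{z^k\}$ and $\{\tilde z^k\}$ satisfy $\|\tilde z^k-z^k\|\le\eta\|s^k\|$, where $s^k=\Delta z^k$. Suppose that for each $z^*\in Z$, with $h_k=\|z^k-z^*\|^2$, there are numbers $a_k\in[0,h_k]$ and a summable sequence $\epsilon_k\ge0$ such that*

$$h_{k+1}\le h_k+\tau(a_k-a_{k-1})+c\|s^k\|^2-\nu\|z^{k+1}-\tilde z^k\|^2+\epsilon_k .$$

*Then $\{z^k\}$ is bounded and $s^k\to0$. If all its cluster points lie in $Z$, it converges.*

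*Proof* Young's inequality gives $\|z^{k+1}-\tilde z^k\|^2\ge(1-\eta)\|s^{k+1}\|^2-\eta(1-\eta)\|s^k\|^2$. Hence $\Phi_k=h_k-\tau a_{k-1}+\nu(1-\eta)\|s^k\|^2$ satisfies

$$\Phi_{k+1}\le\Phi_k-\big(\nu(1-\eta)^2-c\big)\|s^k\|^2+\epsilon_k .$$

Thus $\Phi_k$ is bounded above. Since $h_k\le\tau h_{k-1}+\Phi_k$, the sequence $h_k$ is bounded, so $\Phi_k$ is also bounded below. It follows that $\Phi_k$ converges and $\sum\|s^k\|^2<\infty$.

Now take for $z^*$ a cluster point lying in $Z$. Then $\Phi_k\to0$ along a subsequence, hence along the whole sequence. The inequality $h_k\le\tau h_{k-1}+\Phi_k$ gives $h_k\to0$. □

Finally, put $v=(x,y)$ and $\mathcal V=\mathcal X\times\mathcal Y$. A pair $(v,\lambda)$ is a KKT point of (1.1) if, for some $\xi\in\{\nabla f(x)\}\times\partial g(y)$,

$$Mv=b,\qquad M^\top\lambda-\xi\in\mathcal N_{\mathcal V}(v).\tag{2.2}$$

## 3 The Algorithm and Its Convergence Analysis

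### 3.1 Algorithm

The following is the iteration of [15], with $f$ no longer required to be quadratic.

**Algorithm 1** (ICDRSM) Fix $\beta>0$, $\gamma\in(0,2)$ and $\tau\in(0,1)$. Choose $(x^0,y^0,\lambda^0)=(x^1,y^1,\lambda^1)$ and $\zeta^0=\zeta^1\in\partial g(y^1)$. For $k=1,2,\dots$ compute

$$\begin{aligned}
&\tilde x^k=x^k+\tau\Delta x^k,\qquad\tilde\lambda^k=\lambda^k+\tau\Delta\lambda^k,\qquad\bar\lambda^k=\tilde\lambda^k-\beta(A\tilde x^k+By^k-b),\\
&E_x^k=\tilde x^k-P_{\mathcal X}[\tilde x^k-\beta(\nabla f(\tilde x^k)-A^\top\bar\lambda^k)],\\
&E_y^k=y^k-P_{\mathcal Y}[y^k-\beta(\zeta^k-B^\top\bar\lambda^k)],\\
&e^k=\tilde\lambda^k-\bar\lambda^k-\beta(AE_x^k+BE_y^k),\qquad D^k=(E_x^k,E_y^k,e^k),\\
&\alpha_k=\big(\|E_x^k\|^2+\|E_y^k\|^2+\langle\tilde\lambda^k-\bar\lambda^k,e^k\rangle\big)/\|D^k\|^2\quad(\alpha_k=1\text{ if }D^k=0),\\
&x^{k+1}=\operatorname{prox}_{\beta f}\big(\tilde x^k+\beta\nabla f(\tilde x^k)-\gamma\alpha_kE_x^k\big),\\
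&y^{k+1}=\operatorname{prox}_{\beta g}\big(y^k+\beta\zeta^k-\gamma\alpha_kE_y^k\big),\\
&\zeta^{k+1}=\zeta^k+(y^k-y^{k+1}-\gamma\alpha_kE_y^k)/\beta,\qquad\lambda^{k+1}=\tilde\lambda^k-\gamma\alpha_ke^k.
\end{aligned}$$

The iterates need not stay in $\mathcal V$, so we do not require the starting point to lie there.

**Definition 1** Let $\gamma\in(0,2)$, $\sigma\in[0,2)$ and $\kappa>0$. A number $\tau\in(0,1)$ is *safe* if $D^k\to0$ for every starting point and every problem (1.1), in any dimension, with $\beta\|M\|\le\sigma$ and $\beta L\le\kappa$. We put

$$\tau^*(\gamma,\sigma,\kappa)=\sup\{\bar\tau\in[0,1)\mid\text{every }\tau\in(0,\bar\tau]\text{ is safe}\}.$$

**Remark 1** In [15], $\gamma$ is confined to an interval with left endpoint $(2\tau^2+2)/(2\tau^2+\tau+1)$. The convergence proof there needs an auxiliary constant to be positive, but that constant has the sign of $2\tau^2+2-\gamma(2\tau^2+\tau+1)$, which is negative on the interval. We therefore do not use [15, Theorem 1], and we treat $\gamma$ and $\tau$ as independent.

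Multiplying $f,g,A,B,b$ by $\beta$ reduces everything to $\beta=1$. From now on $\beta=1$, $\|M\|\le\sigma$ and $L\le\kappa$.

Every $z=(z_1,z_2,\lambda)$ can be written uniquely as $z=(x+u,\ y+\zeta,\ \lambda)$ with $u=\nabla f(x)$ and $\zeta\in\partial g(y)$. With $v=(x,y)$ and $\xi=(u,\zeta)$, define

$$\bar\lambda=\lambda-(Mv-b),\qquad\bar v=P_{\mathcal V}[v-\xi+M^\top\bar\lambda],\qquad D(z)=(v-\bar v,\ M\bar v-b).\tag{3.1}$$

The map $D$ is continuous, and its zeros correspond to the solutions of (2.2). For $d=(E,e)$ let

$$q(d)=\|d\|^2+\langle e,ME\rangle=:\langle Sd,d\rangle,\qquad\alpha(d)=\frac{q(d)}{\|d\|^2},\qquad N(d)=\gamma\alpha(d)d,$$

where $S$ is symmetric and $N(0)=0$. The spectrum of $S$ lies in $[1-\sigma/2,1+\sigma/2]$. Since $\nabla\alpha(d)=2(Sd-\alpha(d)d)/\|d\|^2$, the map $N$ is $12$-Lipschitz.

Put $u^k=\nabla f(x^k)$, $\tilde u^k=\nabla f(\tilde x^k)$ and

$$z^k=(x^k+u^k,\ y^k+\zeta^k,\ \lambda^k),\qquad\tilde z^k=(\tilde x^k+\tilde u^k,\ y^k+\zeta^k,\ \tilde\lambda^k).$$

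Then $D^k=D(\tilde z^k)$, and Algorithm 1 reads

$$z^{k+1}=\tilde z^k-N(D^k)=\tilde z^k-t_kD^k,\qquad t_k=\gamma\alpha_k\in[t_-,t_+],\qquad t_\pm=\gamma(1\pm\sigma/2).\tag{3.2}$$

Let $\Pi$ be the projection onto the first and third blocks. Set $s^k=\Delta z^k$, $\delta^k=\tilde u^k-u^k$ and $\nu=(2-\gamma)/\gamma$. Then

$$\tilde z^k=z^k+\tau\Pi s^k+\rho^k,\qquad\rho^k=(\delta^k-\tau\Delta u^k,\ 0,\ 0).\tag{3.3}$$

The defect $\rho^k$ vanishes when $f$ is quadratic. In general, nonexpansiveness of $\operatorname{prox}_f$ gives $\|(\Delta x^k,\Delta\lambda^k)\|\le\|s^k\|$, and so

$$\|\delta^k\|\le\kappa\tau\|s^k\|,\qquad\|\tilde z^k-z^k\|\le(1+\kappa)\tau\|s^k\|.\tag{3.4}$$

### 3.2 Convergence Analysis

We first extend the basic inequality of [9, 15], which compares a point with a solution, to arbitrary pairs of points.

**Lemma 3** *For all $z,z'$,*

$$\langle z-z',D(z)-D(z')\rangle\ge q\big(D(z)-D(z')\big)+\langle v-v',\xi-\xi'\rangle,$$

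*with equality if $\mathcal V$ is the whole space.*

*Proof* Write $D=(E,e)$, and let a dot denote the difference between the values at $z$ and $z'$. Since $E-\xi+M^\top\bar\lambda\in\mathcal N_{\mathcal V}(\bar v)$,

$$\langle\dot v-\dot E,\ \dot E-\dot\xi\rangle+\langle M\dot{\bar v},\dot{\bar\lambda}\rangle\ge0,$$

with equality if the normal cones are trivial. Substitute $M\dot{\bar v}=\dot e$ and $\dot{\bar\lambda}=\dot\lambda-\dot e-M\dot E$, and rearrange. □

**Lemma 4** *Let $D(z^*)=0$ and $h_k=\|z^k-z^*\|^2$. Then*

$$h_{k+1}\le\|\tilde z^k-z^*\|^2-2t_k\langle\tilde x^k-x^*,\tilde u^k-u^*\rangle-\nu\|z^{k+1}-\tilde z^k\|^2.\tag{3.5}$$

*If $t_-\ge1$, then with $a_k=\|x^k-x^*\|^2+\|\lambda^k-\lambda^*\|^2\le h_k$,*

$$h_{k+1}\le h_k+\tau(a_k-a_{k-1})+\tau(1+\tau)\|s^k\|^2+\Big(1+\frac\kappa2\Big)\|\delta^k\|^2-\nu\|z^{k+1}-\tilde z^k\|^2.\tag{3.6}$$

*Proof* Expand the square in (3.2), and use Lemma 3, the monotonicity of $\partial g$, and $q(D^k)=t_k\|D^k\|^2/\gamma$. This gives (3.5).

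If $t_k\ge1$, the first two terms on the right of (3.5) sum to at most

$$\|\tilde x^k-x^*\|^2+\|\tilde\lambda^k-\lambda^*\|^2+\|\tilde u^k-u^*\|^2+\|z_2^k-z_2^*\|^2 .$$

By (2.1), this is at most

$$h_k+\tau(a_k-a_{k-1})+\tau(1+\tau)\|s^k\|^2+\|\delta^k\|^2+2\langle u^k-u^*,\delta^k\rangle-2\langle x^k-x^*,u^k-u^*\rangle .$$

By Lemma 1, the last two terms sum to at most $2\|u^k-u^*\|\|\delta^k\|-\frac2\kappa\|u^k-u^*\|^2\le\frac\kappa2\|\delta^k\|^2$. □

Part (a) of the next theorem is the standard inertial condition (see [4, 12]) and is included for comparison.

**Theorem 1** *Let $\gamma\in(0,2)$ and $\sigma\in[0,2)$. In each of the following cases, $D^k\to0$ and $(x^k,y^k,\lambda^k)$ converges to a KKT point.*

*(a) The function $f$ is quadratic and $\tau(1+\tau)<\nu(1-\tau)^2$.*

*(b) We have $\gamma\ge2/(2-\sigma)$, $(1+\kappa)\tau<1$ and*

$$\tau(1+\tau)+\Big(1+\frac\kappa2\Big)\kappa^2\tau^2<\nu\big(1-(1+\kappa)\tau\big)^2.\tag{3.7}$$

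*Proof* Let $Z$ be the set of zeros of $D$. In case (a), $\rho^k=0$. By (3.5) and (2.1), Lemma 2 applies with $a_k=\|\Pi(z^k-z^*)\|^2$, $c=\tau(1+\tau)$ and $\eta=\tau$. In case (b), $t_-\ge1$. By (3.6) and (3.4), Lemma 2 applies with $\eta=(1+\kappa)\tau$ and with $c$ the left side of (3.7).

In both cases $s^k\to0$, so $D^k\to0$ by (3.2) and (3.4). By continuity, all cluster points of $\{z^k\}$ lie in $Z$, and $\{z^k\}$ converges. □

Condition (3.7) allows $\tau$ of order $\kappa^{-3/2}$. To reach order $\kappa^{-1}$ we follow the residual instead of the distance to a solution. The point is that a large defect $\rho^k$ requires curvature of $f$ along the trajectory, and such curvature reduces the residual.

**Theorem 2** *Let $\sigma\in[0,2)$ and $0<\gamma<2(2-\sigma)/(2+\sigma)$. Put $m_0=\min\{1,(2-\sigma)/t_+-1\}>0$. If*

$$\varepsilon:=(1+\kappa)\tau\le(m_0t_-/24)^2,$$

*then $D^k\to0$. If also $\gamma\ge2/(2-\sigma)$, then $(x^k,y^k,\lambda^k)$ converges to a KKT point.*

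*Proof* Put $\tau'=\tau/(1-\tau)$ and $H=(I-\tau\Pi)^{-1}=I+\tau'\Pi$. The assumptions give $t_+<2$, $\nu\ge m_0$, $\varepsilon\le m_0/144$ and $\tau'\le m_0/72$. Let

$$G^k=\Delta D^k,\qquad J^k=\Delta s^k,\qquad W_k=\langle\Delta\tilde x^k,\Delta\tilde u^k\rangle\ge0 .$$

*Step 1: a recursion without inertia.* By (3.2) and (3.3), for $k\ge2$,

$$s^k=\tau\Pi s^{k-1}+\rho^{k-1}-N(D^{k-1}).\tag{3.8}$$

Hence $s^k=H(\rho^{k-1}-\tau\Pi J^k-N(D^{k-1}))$. Inserting this in $\Delta\tilde z^k=-N(D^{k-1})+\tau\Pi s^k+\rho^k$ gives

$$\Delta\tilde z^k=-t_{k-1}HD^{k-1}+R^k,\qquad R^k=\rho^k+\tau'(\rho^{k-1}-\tau\Pi J^k).\tag{3.9}$$

*Step 2: the size of the error.* Consider the point

$$x'=\tilde x^k-\tau\Delta\tilde x^k=x^k-\tau^2(\Delta x^k-\Delta x^{k-1}),$$

which lies on the segment from $\tilde x^{k-1}$ to $\tilde x^k$. Lemma 1 and the monotonicity of $\nabla f$ along this segment give

$$\|\tilde u^k-\nabla f(x')\|^2\le\kappa\tau\langle\tilde u^k-\nabla f(x'),\Delta\tilde x^k\rangle\le\varepsilon W_k .$$

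Since $\Delta x^k-\Delta x^{k-1}=J_1^k-\Delta u^k+\Delta u^{k-1}$, we obtain

$$\|\delta^k\|\le\sqrt{\varepsilon W_k}+\varepsilon\tau\big(\|J^k\|+\|\Delta u^k\|+\|\Delta u^{k-1}\|\big).\tag{3.10}$$

For a sequence $a$ write $|a|=(\sum_{k=3}^n\|a^k\|^2)^{1/2}$. Below, $O(1)$ denotes constants that depend on the first iterates but not on $n$. Set

$$\Xi^2=\sum_{k=3}^n(\|G^k\|^2+W_k),\qquad\Theta=|\delta|+\tau|\Delta u|+\tau|J| .$$

We have the three estimates

$$\begin{aligned}
|\delta|&\le\sqrt\varepsilon\,\Xi+2\varepsilon\Theta+O(1),\\
\tau|\Delta u|&\le\sqrt\varepsilon\,\Xi+2\varepsilon\Theta+O(1),\\
\tau|J|&\le12\varepsilon\,\Xi+2\varepsilon\Theta+O(1).
\end{aligned}$$

The first follows from (3.10). The second follows from $\Delta u^k=\Delta\tilde u^k-\delta^k+\delta^{k-1}$ and $\|\Delta\tilde u^k\|^2\le\kappa W_k$. For the third, take differences in (3.8) to get $|J|\le\tau|J|+2|\rho|+12|G|+O(1)$, and use $|\rho|\le|\delta|+\tau|\Delta u|$.

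Adding the three estimates and using $\varepsilon\le1/144$ yields

$$\Theta\le4\sqrt\varepsilon\,\Xi+O(1),\qquad|R|\le2\Theta+O(1)\le8\sqrt\varepsilon\,\Xi+O(1).\tag{3.11}$$

*Step 3: the residual norm has a limit.* Lemma 3 for $\tilde z^k$ and $\tilde z^{k-1}$, together with (3.9), gives

$$t_{k-1}\langle HD^{k-1},G^k\rangle\le\langle R^k,G^k\rangle-q(G^k)-W_k .$$

Moreover $2q(G^k)/t_{k-1}\ge(1+m_0)\|G^k\|^2$ and $2/t_{k-1}\ge m_0$. Therefore

$$\|D^k\|_H^2-\|D^{k-1}\|_H^2\le\frac2{t_-}\|R^k\|\|G^k\|-(m_0-\tau')(\|G^k\|^2+W_k).\tag{3.12}$$

Sum over $3\le k\le n$, and use (3.11) and $16\sqrt\varepsilon/t_-\le2m_0/3$. This gives $(m_0/3-\tau')\Xi^2\le O(1)(1+\Xi)$, so $\Xi$ is bounded in $n$. By (3.11), the sequences $G$, $R$ and $\delta$ are square summable. By (3.12), $\|D^k\|_H$ converges.

*Step 4: the limit is zero.* Let $D(z^*)=0$ and $l_k=\|\tilde z^k-z^*\|_{H^{-1}}$. By Lemma 3,

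$$\|\tilde z^k-t_kHD^k-z^*\|_{H^{-1}}^2\le l_k^2-c\|D^k\|^2,\qquad c=t_-^2(\nu-\tau')>0 .$$

Hence (3.9) gives $l_k\le l_{k-1}+\|R^k\|$ and

$$l_k^2\le l_{k-1}^2-c\|D^{k-1}\|^2+2l_{k-1}\|R^k\|+\|R^k\|^2 .$$

Square summability implies $\sum_{k\le n}\|R^k\|=o(\sqrt n)$, so $\max_{k\le n}l_k=o(\sqrt n)$. Summing the last display gives $\sum_{k<n}\|D^k\|^2=o(n)$. Together with Step 3, this proves $D^k\to0$.

Finally, suppose that $t_-\ge1$. By (3.6), Lemma 2 applies with $c=\tau(1+\tau)$, $\eta=\varepsilon$ and $\epsilon_k=(1+\kappa/2)\|\delta^k\|^2$. Hence $\{z^k\}$ converges to a zero of $D$. □

## 4 Nonconvergent Examples

This section shows that both orders found above are sharp in suitable regions, and that in a third region no positive threshold exists.

**Theorem 3** *Let $\gamma\in(0,2)$ and $\sigma\in[0,2)$. There are $\tau_0,L_0>0$, depending only on $\gamma$ and $\sigma$, with the following property. For every $\tau\in(0,\tau_0]$ there is a problem (1.1), with unique minimizer $0$, and a run of Algorithm 1 with $\beta=1$ whose iterates are bounded and satisfy*

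$$\|D^k\|\to1,\qquad\liminf_k\|x^k\|>0 .$$

*The problem can be chosen in each of the following ways.*

*(a) $M=0$ and $L\le L_0/\tau$.*

*(b) If $\gamma>2/(1+\sigma^2)$: $\|M\|\le\sigma$ and $L\le L_0\tau^{-2/3}$.*

*(c) If $\gamma>2/(1+\sigma^2)$ and $\sigma>1$: $\|M\|\le\sigma$, $L$ is smaller than any prescribed positive number, $\mathcal X=\mathbb R^3$, $\mathcal Y=\mathbb R$, and $g$ is a multiple of $|\cdot|$.*

### 4.1 Building Blocks

We need a convex function whose gradient is zero at the iterates and linear at the extrapolated points.

**Lemma 5** *Let $\ell>0$, $r\ge0$, and let $C$ be a nonnegative diagonal matrix with $\|C\|\le\ell/2$. There is a convex $\psi\ge0$ with $\psi(0)=0$ and an $\ell$-Lipschitz gradient such that*

$$\nabla\psi(x)=\begin{cases}0,&\text{if }\langle Cx,x\rangle+2\|Cx\|^2/\ell\le r,\\ Cx,&\text{if }\langle Cx,x\rangle-\|Cx\|^2/\ell\ge r.\end{cases}$$

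*Proof* Put $\hat C=C(I-C/\ell)^{-1}\preceq C+2C^2/\ell$ and define the Moreau envelope

$$\psi(x)=\min_p\Big\{\tfrac12\max\{0,\langle\hat Cp,p\rangle-r\}+\tfrac\ell2\|x-p\|^2\Big\}.$$

It is convex, and its gradient $\ell(x-p)$, with $p$ the minimizer, is $\ell$-Lipschitz. In the first case $\langle\hat Cx,x\rangle\le r$, so $p=x$. In the second case $p=(I-C/\ell)x$ satisfies $\langle\hat Cp,p\rangle\ge r$ and $\hat Cp=Cx=\ell(x-p)$, so it is the minimizer. □

All our examples have $b=0$, a subspace $\mathcal X$, $\mathcal Y=\mathbb R$, and

$$f(x)=\tfrac12\langle Qx,x\rangle+\psi(x),\qquad g(y)=\mu|y|,$$

with $Q$ nonnegative and diagonal. The origin is a KKT point.

Let $K=\operatorname{diag}(C(I+Q)^{-1},0,0)$. Let $\mathbf D$ be the linear map obtained from (3.1) by substituting $x=(I+Q)^{-1}z_1$, $u=(Q+C)x$, $y=0$ and $\zeta=z_2$. Put $T(z)=(I+K)z-N(\mathbf Dz)$ and consider the recursion

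$$z^{k+1}=T(\hat z^k),\qquad\hat z^1=z^1,\qquad\hat z^k=z^k+\tau\Pi(z^k-z^{k-1})\quad(k\ge2).\tag{4.1}$$

Given a bounded solution, set $x^k=(I+Q)^{-1}z_1^k$ and $\tilde x^k=(I+Q)^{-1}\hat z_1^k$, and take $\mu>\sup_k|z_2^k|$. Suppose that

$$\nabla\psi(x^k)=0\quad(k\ge2),\qquad\nabla\psi(\tilde x^k)=C\tilde x^k\quad(k\ge1).\tag{4.2}$$

Then induction on (3.2) shows that $(x^k,0,\lambda^k)$ is the run of Algorithm 1 from $(x^1,0,\lambda^1)$ with $\zeta^1=z_2^1$. Along this run $\tilde z^k=(I+K)\hat z^k$ and $D^k=\mathbf D\hat z^k$.

The data will be direct sums of the blocks below. They involve a small parameter $\theta>0$ and a target step length $t\in(0,2)$. We identify $\mathbb R^2$ with $\mathbb C$.

*Rotating block, first version.* Take $x=(x_1,x_2)\in\mathbb C^2$, with no equality constraint, and

$$\mathcal X=\{x_1=\theta x_2\},\qquad Q=\operatorname{diag}(\theta^{-2}-1,0),\qquad C=\operatorname{diag}(c,0).$$

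The coordinates are $z=(\theta^{-2}x_1,x_2)$. The residual is $(I-P_{\mathcal X})x+P_{\mathcal X}u$, where $P_{\mathcal X}=\frac1{1+\theta^2}\begin{pmatrix}\theta^2&\theta\\\theta&1\end{pmatrix}$.

*Rotating block, second version (for $t<1$).* Take $x,\lambda\in\mathbb C$, $\mathcal X=\mathbb C$, the constraint $\theta x=0$, $Q=0$ and $C=c\theta^2$. The coordinates are $z=(x,\lambda)$. The residual is $(E,\theta(x-E))$ with $E=(c+1)\theta^2x-\theta\lambda$.

In both versions $\Pi=I$, and the blocks of $K$ and $\mathbf D$ are the real matrices

$$K_r=\begin{pmatrix}c\theta^2&0\\0&0\end{pmatrix},\qquad\mathbf D_r=\begin{pmatrix}j\theta^2&-\theta\\\theta&\theta^2\end{pmatrix}+O(\theta^3),$$

where $j=2$ in the first version and $j=c+1$ in the second. Hence $\Lambda=I+K_r-t\mathbf D_r$ satisfies

$$\det\Lambda=1+p(c)\theta^2+O(\theta^3),\qquad p(c)=\begin{cases}c-t(3-t)&\text{(first version)},\\(1-t)c-t(2-t)&\text{(second version)}.\end{cases}$$

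In both versions $p$ is increasing and has a zero $c_*>0$.

**Lemma 6** *For all sufficiently small $\theta,\tau>0$, there are $c\in[c_*/2,2c_*]$, a number $\omega=1+it\theta/(1-\tau)+O(\theta^2)$ with $|\omega|=1$, and a vector $z_r=(1,i)+O(\theta)$ such that*

$$(1+\tau-\tau/\omega)\Lambda z_r=\omega z_r .$$

*Proof* The matrix $\Lambda$ has an eigenvalue $\chi=1+it\theta+O(\theta^2)$, continuous in $c$, with $|\chi|^2=\det\Lambda$ and eigenvector $z_r=(1,i)+O(\theta)$. The required equation $\omega=\chi(1+\tau-\tau/\omega)$ is equivalent to

$$(\omega-1)(\omega-\tau\chi)=(\chi-1)\omega .$$

It has a simple root near $1$, which is continuous in $c$ and has the stated expansion.

Since $\arg\omega=O(\theta)$, we have $|1+\tau-\tau/\omega|^2=1+2\tau(1-1/|\omega|)+O(\tau\theta^2)$. Taking squared moduli in the equation gives

$$(|\omega|-1)\big(|\omega|+1-2\tau/|\omega|\big)=\theta^2\big(p(c)+O(\theta+\tau)\big).$$

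So $|\omega|-1$ changes sign between $c=c_*/2$ and $c=2c_*$, and it vanishes in between. □

*Alternating block.* Take $x,y,\lambda\in\mathbb R$, $\mathcal X=\mathbb R$, the constraint $a_1x+a_2y=0$, $Q=0$ and $C=\theta$. The coordinates are $z=(x,\zeta,\lambda)$. The corresponding block $\mathbf D_a z=(E_x,E_y,e)$ is given by

$$\bar\lambda=\lambda-a_1x,\quad E_x=\theta x-a_1\bar\lambda,\quad E_y=\zeta-a_2\bar\lambda,\quad e=a_1(x-E_x)-a_2E_y,$$

and $K_a=\operatorname{diag}(\theta,0,0)$.

**Lemma 7** *Let $2/(1+\sigma^2)<t<2$. There is $a_1>0$ with the following property. For all small $\theta,\tau\ge0$ there are $a_2>0$ with $a_1^2+a_2^2<\sigma^2$ and a vector $z_a$ with nonzero first entry, both continuous in $(\theta,\tau)$, such that*

$$(I+K_a-t\mathbf D_a)\hat z_a=-z_a,\qquad\hat z_a=(I+2\tau\Pi)z_a .$$

*At $\theta=\tau=0$, the matrix $I-t\mathbf D_a$ is invertible, and $d_a=\mathbf D_a\hat z_a$ satisfies $t\mathbf D_ad_a=2d_a$ and $\alpha(d_a)=t/2$.*

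*Proof* Put $\vartheta=(2+2\tau)/(1+2\tau)$ and $m=t/(\vartheta+(1-t)\theta)$. For $\hat z_a=(x,\zeta,\lambda)$, the three equations are

$$tE_x=(\vartheta+\theta)x,\qquad tE_y=2\zeta,\qquad te=\vartheta\lambda .$$

Normalize $\bar\lambda=1$. The first two equations give $x=-a_1m$, $\lambda=1-a_1^2m$ and $\zeta=-ta_2/(2-t)$. The third becomes

$$\frac{2a_2^2}{2-t}=\frac\vartheta t(1-a_1^2m)-a_1^2(1-m+\theta m),$$

which defines $a_2$.

At $a_1=\theta=\tau=0$ we get $a_2^2=(2-t)/t\in(0,\sigma^2)$, and $I-t\mathbf D_a$ has eigenvalues $1,1,-1$. So any small $a_1>0$ will do.

At $\theta=\tau=0$ we have $td_a=2\hat z_a$. The equality case of Lemma 3, with $u=0$, $y=0$ and $z'=0$, gives $q(d_a)=\langle\hat z_a,d_a\rangle=\frac t2\|d_a\|^2$. □

### 4.2 Proof of Theorem 3

*Step 1: an exact orbit.* We choose the blocks and the target step length as follows.

- In case (a), use the first rotating block alone, take $t=\gamma$, and fix a small $\theta$. Here $M=0$ and $N(d)=\gamma d$. The variables $y,\lambda$ are scalars that stay at zero, and we omit them.
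- In case (b), use the first rotating block and the alternating block, with $2/(1+\sigma^2)<t<\gamma$.
- In case (c), use the second rotating block and the alternating block, with $2/(1+\sigma^2)<t<\min\{1,\gamma\}$.

In cases (b) and (c) we also require

$$2(2-\gamma)w_0\ne1,\qquad w_0:=\frac{2(\gamma-t)}{\gamma(2-t)}\in(0,1).\tag{4.3}$$

This excludes at most one value of $t$. In these two cases, all constants below are uniform for small $\theta$ and $\tau$, which remain independent until Step 4. In case (a), constants may depend on the fixed $\theta$. In every case $\|M\|\le\sigma$, and the origin is the only minimizer.

For $k\in\mathbb Z$ put

$$z_\circ^k=(\omega^kz_r,\ (-1)^kz_a),\qquad\hat z_\circ^k=z_\circ^k+\tau\Pi(z_\circ^k-z_\circ^{k-1}),\qquad d^k=\mathbf D\hat z_\circ^k,$$

omitting the second component in case (a). The numbers $\|d^k\|$ and $\alpha(d^k)$ do not depend on $k$. We rescale $z_r$ and $z_a$ separately so that

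$$\|d^k\|=1,\qquad\gamma\alpha(d^k)=t .$$

In case (a) the second equality is automatic. Otherwise $\alpha(d^k)$ is a weighted mean of its values on the two blocks. As $(\theta,\tau)\to0$, these values tend to $1$ and $t/2$, and $t/2<t/\gamma<1$. So the rescaling is possible, and the squared norm of the alternating part of $d^k$ tends to $w_0$.

By Lemmas 6 and 7, $z_\circ^{k+1}=T(\hat z_\circ^k)$ for all $k$.

Since $\|\mathbf D_rz\|=(1+O(\theta))\theta\|z\|$, we have $\|z_r\|=O(1/\theta)$, while $\|z_a\|=O(1)$. Consequently

$$\|\Delta z_\circ^k\|\le B_0,\qquad\|K\|+\|Kz_\circ^k\|+\|K\hat z_\circ^k\|=O(\theta)\tag{4.4}$$

for a constant $B_0$. Let $x_\circ^k$ and $\tilde x_\circ^k$ be the corresponding primal points. The numbers $\langle Cx_\circ^k,x_\circ^k\rangle$ and $\langle C\tilde x_\circ^k,\tilde x_\circ^k\rangle$ do not depend on $k$, so (2.1) gives

$$\langle C\tilde x_\circ^k,\tilde x_\circ^k\rangle-\langle Cx_\circ^k,x_\circ^k\rangle=\tau(1+\tau)\langle C\Delta x_\circ^k,\Delta x_\circ^k\rangle\ge c_1\tau\theta\tag{4.5}$$

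for some $c_1>0$. In cases (b) and (c), the alternating block supplies this lower bound. In case (a), the rotating block supplies it because $\theta$ is fixed.

*Step 2: local inverses.* We claim that $T'(\hat z_\circ^k)$ has a uniformly bounded inverse. In case (a), $T=\Lambda$ is close to the identity. In the other cases, with $d=d^k$,

$$T'(\hat z_\circ^k)=I+K-t\mathbf D-\gamma\,d\,\nabla\alpha(d)^\top\mathbf D .$$

These matrices are bounded. As $(\theta,\tau)\to0$, we have $K\to0$ and $\mathbf D\to\operatorname{diag}(0,\mathbf D_a)$. Write $d=(d_r,d_a)$. In the limit, Lemma 7 gives

$$\mathbf D(I-t\mathbf D)^{-1}d=-\tfrac2t(0,d_a),\qquad\langle\nabla\alpha(d),(0,d_a)\rangle=2\Big(\frac t2-\frac t\gamma\Big)w_0 .$$

By the determinant formula for a rank-one update, $\det T'(\hat z_\circ^k)$ tends, uniformly in $k$, to

$$\det(I-t\mathbf D_a)\,\big(1-2(2-\gamma)w_0\big).$$

This is nonzero by Lemma 7 and (4.3), which proves the claim.

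The second derivative of $T$ is uniformly bounded on $\{\|\mathbf Dz\|\ge1/2\}$. The inverse function theorem therefore gives constants $\varrho,\Gamma>0$ and $\Gamma$-Lipschitz maps $V_k$, defined for $\|\eta\|\le\varrho$, such that

$$V_k(0)=0,\qquad T\big(\hat z_\circ^k+V_k(\eta)\big)=z_\circ^{k+1}+\eta .$$

*Step 3: starting from rest.* The exact orbit does not have two equal initial points, as Algorithm 1 requires. We correct this by a Lyapunov–Perron argument. The sequence $z^k=z_\circ^k+\eta^k$, $k\ge1$, solves (4.1) provided that

$$\begin{aligned}
\eta^1&=\tau\Pi\Delta z_\circ^1+V_1(\eta^2),\\
\eta^k&=(I+\tau\Pi)^{-1}\big(\tau\Pi\eta^{k-1}+V_k(\eta^{k+1})\big)\qquad(k\ge2).
\end{aligned}$$

Use the norm $\sup_k(4\tau)^{1-k}\|\eta^k\|$ on sequences. Take $\tau$ so small that $4\tau<1$, $16\Gamma\tau\le1$ and $8B_0\tau^2\le\varrho$.

The right side is then defined on the closed ball of radius $2B_0\tau$. Its Lipschitz constant is at most $1/4+4\Gamma\tau\le1/2$, and it maps $0$ to a sequence of norm at most $B_0\tau$. So it has a fixed point in the ball. The resulting solution of (4.1) satisfies

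$$\|z^k-z_\circ^k\|=O(\tau^2)\quad(k\ge2),\qquad\|\hat z^k-\hat z_\circ^k\|=O(\tau^2)\quad(k\ge1),\tag{4.6}$$

and both differences tend to zero as $k\to\infty$. In particular it is bounded, $\|\mathbf D\hat z^k\|\to1$, and $\liminf\|x^k\|>0$.

*Step 4: fitting the objective.* The vector $Cx$ is the first block of $Kz$. By (4.4) and (4.6), $\|Cx^k\|=O(\theta)$ for $k\ge2$ and $\|C\tilde x^k\|=O(\theta)$ for $k\ge1$. For these indices, the values of $\langle C\cdot,\cdot\rangle$ differ from those on the exact orbit by $O(\theta\tau^2)$. For small $\tau$, (4.5) therefore gives

$$\inf_{k\ge1}\langle C\tilde x^k,\tilde x^k\rangle-\sup_{k\ge2}\langle Cx^k,x^k\rangle\ge\tfrac12c_1\tau\theta .$$

Take $\ell=c_2\theta/\tau$ with a large constant $c_2$. The terms $\|Cx\|^2/\ell$ in Lemma 5 are then $O(\tau\theta/c_2)$. Hence a suitable $r\ge0$ yields (4.2), provided that $\|C\|\le\ell/2$. The gradient of $f$ has Lipschitz constant at most $\|Q\|+\ell$.

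It remains to choose $\theta$.

- In case (a), $\theta$ is fixed and $\|C\|=O(1)$. We get $L\le\theta^{-2}+c_2\theta/\tau$.
- In case (b), take $\theta=\tau^{1/3}$. Again $\|C\|=O(1)$, and $L\le(1+c_2)\tau^{-2/3}$.
- In case (c), $Q=0$ and $\|C\|=\theta$. We get $L\le c_2\theta/\tau$, and for fixed $\tau$ we may take $\theta$ as small as we like.

In each case $\|C\|\le\ell/2$ for small $\tau$. This proves Theorem 3. □

### 4.3 The Three Regimes

**Theorem 4** *Let $\gamma\in(0,2)$ and $\sigma\in[0,2)$. Below, $\underline c$ and $\overline c$ are positive constants depending only on $\gamma$ and $\sigma$.*

*(i) If $\gamma<2(2-\sigma)/(2+\sigma)$, then $\underline c\,\kappa^{-1}\le\tau^*\le\overline c\,\kappa^{-1}$ for all $\kappa\ge1$.*

*(ii) If $\gamma\ge2/(2-\sigma)$ and $\gamma>2/(1+\sigma^2)$, then $\underline c\,\kappa^{-3/2}\le\tau^*\le\overline c\,\kappa^{-3/2}$ for all $\kappa\ge1$.*

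*(iii) If $\sigma>1$ and $\gamma>2/(1+\sigma^2)$, then $\tau^*=0$ for all $\kappa>0$.*

*In particular, for $\sigma\ne1$ and any $\kappa>0$, some $\gamma\in[1,2)$ has $\tau^*>0$ if and only if $\sigma<1$.*

*Proof* The lower bounds follow from Theorem 2 and Theorem 1(b). For large $\kappa$, the upper bounds follow from Theorem 3(a) with $\tau=L_0/\kappa$ and from Theorem 3(b) with $\tau=(L_0/\kappa)^{3/2}$. For the remaining $\kappa$, use $\tau^*\le1$ and enlarge $\overline c$. Part (iii) is Theorem 3(c).

If $\sigma>1$, every $\gamma\ge1$ falls under (iii). If $\sigma<1$, Theorem 1(b) applies with $\gamma=2/(2-\sigma)$. □

**Remark 2** The adaptive step length is responsible for regimes (ii) and (iii). Section 3.2 uses only three properties of it: the bounds $t_-\le t_k\le t_+$, the Lipschitz constant of $N$, and the inequality $2q(D^k)\ge(1+\nu)t_k\|D^k\|^2$. These also hold for a constant step $t\in(0,2-\sigma)$ in place of $\gamma\alpha_k$, with $t_\pm=t$ and $\nu=(2-\sigma)/t-1$. With such a step, the proof of Theorem 2 gives $D^k\to0$ for inertia of order $(1+\kappa)^{-1}$, for every $\sigma<2$. The iterates converge if also $t\ge1$.

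**Remark 3** For $M=0$ we have $\alpha_k=1$, and the $x$-iteration is relaxed Douglas–Rachford splitting with an extrapolated primal iterate. Section 3 remains valid if $P_{\mathcal X}$ is replaced by the resolvent of any maximal monotone operator $\mathcal B$ such that $\nabla f+\mathcal B$ has a zero. By Theorems 2 and 3(a), the threshold for this scheme has exact order $\kappa^{-1}$ for every $\gamma\in(0,2)$. In contrast, the admissible inertia is independent of $L$ when the governing variable is extrapolated, as in [6].

## 5 Conclusion

The quadratic term in ICDRSM is more than a convenience of the proof. Without it, the worst-case inertia threshold has order $(\beta L)^{-1}$, has order $(\beta L)^{-3/2}$, or vanishes, on three explicit regions of relaxation factors and step sizes. The last two behaviours come from the interaction between inertia and the adaptive step length, and a suitable constant step removes them.

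These are worst-case statements, and they do not predict performance on particular data. We have not determined the order of the threshold between the three regions, which includes the case $\sigma=1$, $\gamma\ge1$, nor the best constants. In Theorem 2 with $\gamma<2/(2-\sigma)$, we proved only that the residual vanishes; convergence of the iterates there remains open.

## References

1. Akaike, H.: On a successive transformation of probability distribution and its application to the analysis of the optimum gradient method. Ann. Inst. Stat. Math. **11**, 1–16 (1959)
2. Alvarez, F., Attouch, H.: An inertial proximal method for maximal monotone operators via discretization of a nonlinear oscillator with damping. Set-Valued Anal. **9**, 3–11 (2001)
3. Alves, M.M., Eckstein, J., Geremia, M., Melo, J.G.: Relative-error inertial-relaxed inexact versions of Douglas–Rachford and ADMM splitting algorithms. Comput. Optim. Appl. **75**, 389–422 (2020)
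4. Alves, M.M., Geremia, M., Marcavillaca, R.T.: A relative-error inertial-relaxed inexact projective splitting algorithm. arXiv:2002.07878 (2020)
5. Bauschke, H.H., Combettes, P.L.: Convex Analysis and Monotone Operator Theory in Hilbert Spaces, 2nd edn. Springer, Cham (2017)
6. Boţ, R.I., Csetnek, E.R., Hendrich, C.: Inertial Douglas–Rachford splitting for monotone inclusion problems. Appl. Math. Comput. **256**, 472–487 (2015)
7. Cortild, D., Peypouquet, J.: Krasnoselskii–Mann iterations: inertia, perturbations and approximation. arXiv:2401.16870 (2024)
8. Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. arXiv:2307.11291 (2023)
9. Han, D., He, H., Yang, H., Yuan, X.: A customized Douglas–Rachford splitting algorithm for separable convex minimization with linear constraints. Numer. Math. **127**, 167–200 (2014)
10. Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. **26**, 57–95 (2016)
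11. Lions, P.-L., Mercier, B.: Splitting algorithms for the sum of two nonlinear operators. SIAM J. Numer. Anal. **16**, 964–979 (1979)
12. Maulén, J.J., Fierro, I., Peypouquet, J.: Inertial Krasnoselskii–Mann iterations. arXiv:2210.03791 (2022)
13. Maulén, J.J., Roldán, F., Vega, C.: Relaxed and inertial nonlinear forward-backward algorithm. arXiv:2507.18856 (2025)
14. Poon, C., Liang, J.: Geometry of first-order methods and adaptive acceleration. arXiv:2003.03910 (2020)
15. Qu, Y., He, H., Han, D.: A partially inertial customized Douglas–Rachford splitting method for a class of structured optimization problems. J. Sci. Comput. **98**, 9 (2024)
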